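\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\operatorname{\mathbb{P}}}
\def\eps{\varepsilon}
\def\la{\lambda}
\def\W{\mathcal W}
\numberwithin{equation}{section}

\begin{document}

\title[A square-root law for switching costs]{A square-root law for stable matchings with switching costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a market of $n$ firms and $n$ workers with independent, uniformly random preferences, even the firm-optimal stable matching gives the firms partners of average rank about $\log n$. Pittel and Rudov gave the agents exponential utilities of rate $\la$, and called a matching $\eps$-stable if no firm and worker can both gain more than $\eps$ by leaving their partners for each other. They showed that the expected number of such matchings is super-polynomial once $\eps\la\gg n^{-1}\log n$, and asked what happens to the ranks. We prove that, for $(\log\log n)^4/\log^2n\le\eps\la\le1$, the smallest average rank the firms can get in an $\eps$-stable matching is, with high probability, of exact order $(\eps\la)^{-1/2}$. So any fixed switching cost, however small, replaces $\log n$ by a constant, with every agent matched and no pair exempt from the stability condition. For $\eps\la=O(\log^{-2}n)$ the smallest average rank stays of order $\log n$. We also show that the law of hyperbola survives whenever $\eps\la\to0$: with high probability, in every $\eps$-stable matching the product of the two sides' average ranks is asymptotic to $n$.
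\end{abstract}

\maketitle

\section{Introduction and main results}

A balanced two-sided market consists of $n$ firms and $n$ workers, each of whom ranks all agents on the other side. A matching is a bijection $M$ between the two sides. It is stable if no firm and worker prefer each other to their partners, and such a matching always exists \cite{GS}. We measure how well the two sides do by $R_f(M)$ and $R_w(M)$, the average ranks that the firms and the workers, respectively, give to their partners. Rank $1$ is the best.

Let the preferences be uniformly random and independent. To generate them, take two $n\times n$ matrices $\{X_{ij}\}$ and $\{Y_{ij}\}$ of independent $[0,1]$-uniform variables. Firm $i$ prefers workers $j$ with smaller $X_{ij}$, and worker $j$ prefers firms $i$ with smaller $Y_{ij}$. We write \emph{whp} for ``with probability tending to $1$ as $n\to\infty$''.

Stability is expensive in this market. Without it, the firms can be given a bounded average rank \cite{Par}. With it, following earlier work of Wilson \cite{Wil} and Knuth \cite{Knu}, Pittel \cite{Pit1,Pit2} proved that whp the minimum of $R_f$ is asymptotic to $\log n$. He also proved a ``law of hyperbola'': whp $R_fR_w\sim n$ for all stable matchings.

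Pittel and Rudov \cite{PR} recently introduced a cost of changing partners into this model. Firm $i$ and worker $j$ derive utilities $\la^{-1}\log(1/X_{ij})$ and $\la^{-1}\log(1/Y_{ij})$ from each other, and an agent moves only for a gain above $\eps$. Put $q=e^{-\eps\la}$. Then $M$ is \emph{$\eps$-stable} if no pair $(i,j)$ satisfies
\begin{equation}\label{block}
X_{ij}<qX_{i,M(i)}\quad\text{and}\quad Y_{ij}<qY_{M(j),j}.
\end{equation}
The expected number of $\eps$-stable matchings is
\begin{equation}\label{integral}
n!\int_{[0,1]^{2n}}\prod_{i\ne j}(1-q^2x_iy_j)\,d\mathbf x\,d\mathbf y .
\end{equation}
It is shown in \cite{PR} that this number is polynomial for $\eps\la=O(n^{-1}\log n)$ and super-polynomial for $\eps\la\gg n^{-1}\log n$. The problem of extending the results on ranks to the second phase is raised there. Are any of the many new matchings substantially better for one side than the stable ones? If so, how large must the cost be, and how much is gained?

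The estimates in \cite{PR} say little about this. They bound the contribution to \eqref{integral} from $\sum_ix_i=s$, a proxy for $R_f$, essentially by $q^{-2n}(1-e^{-q^2s})^n$. For small $\eps\la$ this exceeds $1$ already when $s$ is of order $\log(1/\eps\la)$. We will see that the true minimum of $R_f$ is far larger.

\smallskip
{\bf Note.} The welfare of approximately stable matchings has been studied in the worst case in \cite{ADN,FKS}. For random markets, Che and Tercieux \cite{CT} reconcile efficiency and stability asymptotically, allowing a vanishing fraction of pairs to block. Ashlagi, Braverman and Zhao \cite{ABZ} describe the welfare in matchings that are stable outside a small set of agents. In \eqref{block} there are no exceptions. This matters, because a single agent can change the ranks throughout a random market \cite{AKL}. Erdil and Ergin \cite{EE} showed that exact ties in priorities can be exploited to improve on deferred acceptance; we exploit rare near-ties.

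\smallskip
Our main result is the following. The product $\eps\la$ may depend on $n$.

\begin{theorem}\label{thm1}
There are absolute constants $c,C>0$ such that the following holds for $0\le\eps\la\le1$.

{\bf (i)} Whp every $\eps$-stable matching $M$ satisfies
\[
R_f(M)\ge c\min\{(\eps\la)^{-1/2},\log n\}.
\]

{\bf (ii)} If $\eps\la\ge(\log\log n)^4/\log^2n$, then whp some $\eps$-stable matching $M$ satisfies
\[
R_f(M)\le C(\eps\la)^{-1/2}.
\]
This $M$ can be chosen so that it remains unblocked when the workers' switching cost is set to zero.
\end{theorem}

Thus the logarithmic price of stability disappears under any fixed switching cost. On the other hand, stable matchings are $\eps$-stable, so for $\eps\la=O(\log^{-2}n)$ the minimum of $R_f$ is whp still of order $\log n$. Its order therefore starts to change at $\eps\la=(\log n)^{-2+o(1)}$, long after the expected number of matchings has exploded. In the window between $\log^{-2}n$ and $(\log\log n)^4\log^{-2}n$ we determine the minimum only up to a factor $O((\log\log n)^2)$.

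The gain of one side is paid for by the other, at the classical rate.

\begin{theorem}\label{thm2}
There are absolute constants $c,C>0$ such that, for $0\le\eps\la\le c$, whp every $\eps$-stable matching satisfies
\[
\Bigl|\frac{R_f(M)R_w(M)}{n}-1\Bigr|\le C\bigl((\eps\la)^{1/6}+(\log n)^{-1/3}\bigr).
\]
If also $\eps\la\ge(\log\log n)^4/\log^2n$, then whp the maximum of $R_f$ over all $\eps$-stable matchings is of exact order $n\sqrt{\eps\la}$.
\end{theorem}

Here is an informal reason for the square root, with $\la=1$. After $an$ proposals by the firms, about $ne^{-a}$ workers are still unmatched, and we would like to steer the rejection chains towards them. At each step a chain meets a near-tie, and so has a choice, with probability about $\eps$. If all choices are followed at once, about $\eps n$ chains are alive, and $1/\eps$ steps of each multiply the ranks by a constant. A step may depend on steps of other chains, on average on about $\eps$ of them from each earlier generation. So the number $w$ of prerequisites of a step grows like a solution of $w''=\eps w$, and reaches $e^{\Theta(1/\sqrt\eps)}$. There is room to serve all unmatched workers when this is below $e^a$. Similar square roots occur in min-plus recursions on trees \cite{AC,CDDS}, though we use no results about them.

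\section{Proofs}

Throughout, $\eta=1-q$, so that $\eps\la/2\le\eta\le\eps\la$. The letters $c,C$ denote positive absolute constants that may change from line to line, and we ignore the rounding of large numbers. Increasing $\eps$ enlarges the set of $\eps$-stable matchings.

We begin with two lemmas used in both parts of the proof. Let $\Sigma_f=\sum_iX_{i,M(i)}$ and $\Sigma_w=\sum_jY_{M(j),j}$.

\begin{lemma}\label{sums}
Let $\eps\la\le1$. Whp

{\bf (a)} every matching has $|\Sigma_f-R_f|\le CR_f^{2/3}$ and $|\Sigma_w-R_w|\le CR_w^{2/3}$;

{\bf (b)} every $\eps$-stable matching has $|\Sigma_f\Sigma_w/n-1|\le C(\eta^{1/2}+n^{-1/5})$.
\end{lemma}

\begin{proof}
(a) Let $X_{i(r)}$ be the $r$-th smallest entry in row $i$, and let $D_i=\max_r r^{-2/3}|nX_{i(r)}-r|$. The moments of the beta distribution give $\E|nX_{i(r)}-r|^{12}\le Cr^6$, so $\E D_i^{12}\le C$. By Chebyshev's inequality, whp $\sum_iD_i^3\le Cn$. By H\"older's inequality, $|\Sigma_f-R_f|\le(n^{-1}\sum_iD_i^3)^{1/3}R_f^{2/3}$. The workers are treated in the same way.

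(b) Put $z=\Sigma_f\Sigma_w/n$. Since $\sum_ix_iy_i\le\min\{\Sigma_f,\Sigma_w\}$, the integrand in \eqref{integral} is at most $\exp(-q^2nz+\sqrt{nz})$. A sum of $n$ uniforms has density at most $s^{n-1}/(n-1)!$ on $[0,n]$, so $z$ has density at most $n^nz^{n-1}\log(n/z)/(n-1)!^2$. Hence the expected number of $\eps$-stable matchings with $z\in E$ is at most
\[
n^3\int_Ez^{-2}\exp\bigl(n(1+\log z-q^2z)+\sqrt{nz}\bigr)\,dz .
\]
We have $1+\log z-z\le-c\min\{(z-1)^2,|z-1|\}$, $1-q^2\le2\eta$ and $q^2\ge e^{-2}$. So the bound is $o(1)$ for $E=\{|z-1|>C(\eta^{1/2}+n^{-1/5})\}$ with $C$ large.
\end{proof}

Next we put Wilson's coupon-collector coupling \cite{Wil} in continuous time. For each pair $(i,j)$ take an independent Poisson process of rate $1/n$ on $(0,\infty)$. Its points are the \emph{links} from $i$ to $j$, and each has an independent $[0,1]$-uniform \emph{mark}. The first link is \emph{genuine} and the later ones are \emph{void}. If the genuine link has position $\xi_{ij}$, let $X_{ij}=1-e^{-\xi_{ij}/n}$, and let $Y_{ij}$ be its mark. These matrices have the right distribution. By concavity,
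\begin{equation}\label{concave}
X_{ij}<qX_{ik}\quad\Longrightarrow\quad\xi_{ij}<q\xi_{ik}.
\end{equation}

Run the McVitie--Wilson algorithm \cite{MW} as follows. One free firm is \emph{active}. It reads its links in order of position, at speed $n$, and proposes along each genuine one until it is accepted. A worker keeps the proposal with the smallest mark, and we say that the proposing firm \emph{holds} this worker and this link. A displaced firm becomes active at once and resumes reading where it stopped. If nobody is displaced, the next firm that has not yet started becomes active.

Let $x_i(t)$ be the position reached by firm $i$ at time $t$, so that $\sum_ix_i(t)=nt$ while the algorithm runs. Let $y_j(t)$ be the mark kept by worker $j$, with $y_j(t)=1$ if $j$ is unmatched. Given the history, the unread links form fresh Poisson processes. So the workers receive links in independent Poisson streams of rate $1$, which we extend beyond the end of the algorithm. Call $j$ \emph{tied} at time $t$ if it has rejected a proposal with mark at most $y_j(t)/q$.

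\begin{lemma}\label{regular}
Let $\mathcal T$ be a deterministic set of at most $n$ times in $[1,\frac14\log n]$. Whp, at each $t\in\mathcal T$, the algorithm is still running, every firm has made at most $\log^3n$ proposals, and $\max_ix_i(t)\le\log^4n$. Moreover, up to additive errors $O(n^{2/3})$:

{\bf (a)} for each $z\in[0,1]$, the number of workers with $y_j(t)\ge z$ is $ne^{-tz}$;

{\bf (b)} at most $\eta n$ workers are tied;

{\bf (c)} for $t'<t$ in $\mathcal T$, the sum of $y_j(t)$ over the workers whose current proposal arrived after $t'$ is $(1-t'/t)\,n\int_0^1tze^{-tz}\,dz$.
\end{lemma}

\begin{proof}
Pittel \cite{Pit2} proved that whp every firm ranks its partner in the firm-optimal stable matching $O(\log^2n)$. This bounds the numbers of proposals. It bounds the positions too, since whp every firm has more than $\log^3n$ genuine links below $\log^4n$. While the first bound holds, each link read is void with conditional probability at most $n^{-1}\log^3n$. So whp at most $\log^5n$ workers receive a void link by time $\log n$.

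We may therefore compute (a)--(c) as if all links were genuine. Each quantity is then a sum of $n$ independent variables in $[0,1]$. Its mean is as stated, because the ratio of the first two points of a Poisson process is uniform, and because the arrival time of the smallest mark is uniform and independent of its value. Apply Hoeffding's inequality, in (a) for $z$ a multiple of $1/n$. Finally, (a) with $z=1$ shows that unmatched workers remain.
\end{proof}

In particular, if $t\in\mathcal T$ exceeds a large constant, then whp
\begin{equation}\label{moments}
0.9\,n/t\le\sum_jy_j(t)\le1.1\,n/t,\qquad\sum_jy_j(t)^2\le2.1\,n/t^2 .
\end{equation}

\subsection{The lower bound}

Let $T=c_0\eta^{-1/2}$, with a small constant $c_0$ chosen below. By monotonicity in $\eps$ we may assume $\eps\la\ge\log^{-2}n$, so $T\le\frac14\log n$. Since ranks are at least $1$, we may also assume that $\eta$ is below a small constant depending on $c_0$. The \emph{grid times} are the numbers $T(1-k\sqrt\eta)\ge T/2$, $k=0,1,\dots$, and we apply Lemma \ref{regular} to them.

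An $\eps$-stable matching $M$ must match the workers that the algorithm has not reached by time $t$. This forces other agents to be ahead of the algorithm as well. We will show that the forced set doubles each time we step back by a small fraction of $T$.

Call a pair $(i,j)$ \emph{fresh} at time $t$ if $i$ has not yet proposed to $j$. Call worker $j$ \emph{ahead} if $(M(j),j)$ is fresh and $Y_{M(j),j}\le y_j(t)/q$. Every unmatched worker is ahead. Call $(i,j)$ a \emph{claim} if
\[
X_{ij}<qX_{i,M(i)}\quad\text{and}\quad Y_{ij}\le y_j(t).
\]
Let $\W(t)$ be the smallest set of workers that contains the unmatched ones and has this property: if $i\in M(\W(t))$, $(i,j)$ is a claim and $j$ is ahead, then $j\in\W(t)$. Let $N(t)=|\W(t)|$, and let $Q(t)$ be the number of fresh claims from $M(\W(t))$ to $\W(t)$. A worker that is ahead, or a pair that is a claim, was so at all earlier times. Hence $\W(t)$ grows as $t$ decreases.

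\begin{lemma}\label{expand}
There is an absolute constant $C_0$, independent of $c_0$, such that whp the following holds for every $\eps$-stable $M$ and every grid time $t$. Let $\theta$ be a multiple of $\sqrt\eta$ with $C_0\sqrt\eta\le\theta\le1/320$, and suppose that $N(t)\le\theta^2n/4$. Then
\begin{equation}\label{few}
Q(t)<15\,\theta N(t).
\end{equation}
If moreover $t^-:=t-160\,\theta T\ge T/2$, then
\begin{equation}\label{many}
Q(t^-)\ge30\,\theta N(t).
\end{equation}
\end{lemma}

\begin{proof}
Fix $t$ and $\theta$, and condition on a history up to $t$ that satisfies Lemma \ref{regular}. Write $y_j=y_j(t)$, $\bar y=\sum_jy_j$ and $\pi_j=y_j/\bar y$. By \eqref{moments},
\begin{equation}\label{pi}
\max_j\pi_j\le2t/n,\qquad\sum_j\pi_j^2\le3/n .
\end{equation}
So $\pi(\W)\le\theta$ for $\W=\W(t)$, by the Cauchy--Schwarz inequality. The number $m$ of unmatched workers, which is also the number of free firms, lies between $\sqrt n$ and $\eta n$. Put $\chi_i=1-e^{-x_i(t)/n}$. For the fresh pairs, the $(X_{ij},Y_{ij})$ are independent and uniform on $[\chi_i,1]\times[0,1]$.

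\smallskip
\emph{The structure of $\W$.} Let $I=M(\W)$. Call $i\in I$ \emph{attached} if it holds a worker $j\in\W$ and $(i,j)$ is a claim. The pairs of $M$ on $\W$ and the pairs held by attached firms form alternating paths and cycles. Write a path as
\begin{equation}\label{path}
(i_1,j_1,\dots,i_L,j_L),\qquad M(i_l)=j_l,\quad i_{l+1}\text{ holds }j_l .
\end{equation}
We call $j_L$ its \emph{end} and its other workers \emph{inner}. A claim that is not fresh is a held pair. So the first worker of a cycle to enter $\W$ does so through a fresh claim. Cut the cycle there, and write it as \eqref{path} with this worker as its end. Then:

\begin{enumerate}
\item[(A)] Each pair $(i_l,j_l)$ is fresh, with $Y_{i_lj_l}\le y_{j_l}/q$.
\item[(B)] No fresh pair $(i,j)$ with $i\in I$, $j\notin\W$ has $X_{ij}<qX_{i,M(i)}$ and $Y_{ij}<qy_j$.
\item[(C)] Every end is unmatched or receives a fresh claim from $I$.
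\item[(D)] Either $qX_{i_1j_1}\le\chi_{i_1}$, or $i_1$ is \emph{special}, meaning that it is free, holds a tied worker, or holds $j_L$.
\end{enumerate}

Properties (A) and (C) follow from the definition of $\W$. For a pair as in (B), stability gives $Y_{M(j),j}\le Y_{ij}/q<y_j$. Then $j$ is ahead, so $j\in\W$, a contradiction. For (D), suppose that $i_1$ is not attached, holds $j$, and has $qX_{i_1j_1}>\chi_{i_1}=X_{i_1j}$. Then $(i_1,j)$ is a claim and $j\notin\W$, so $j$ is not ahead. But $Y_{M(j),j}\le y_j/q$ by stability. Hence $M(j)\ne i_1$ has already proposed to $j$, and $j$ is tied.

\smallskip
\emph{A first moment.} A \emph{system} is a family of disjoint sequences \eqref{path}, with all $(i_l,j_l)$ fresh, whose set $\W$ of workers contains the unmatched ones and has $\pi(\W)\le\theta$. It is \emph{realized} if (A)--(D) hold. These conditions, and the numbers $N$ and $Q$, make sense for a system without reference to the rest of $M$.

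Fix a system, and let $P$ be the number of its matched ends. For $i\in I$ put
\[
v_i=\bar y\,\frac{X_{i,M(i)}-\chi_i}{1-\chi_i},\qquad d_i=\frac{\eta\,\bar y\chi_i}{q(1-\chi_i)},\qquad V=q\sum_{i\in I}(v_i-d_i)^+ .
\]
The numbers $d_i$ are defined for all firms. They satisfy $d_i\le C\eta x_i(t)/t$, so $\sum_id_i\le C\eta n$. The first alternative in (D) says that $v_{i_1}\le d_{i_1}$.

The probability that $v_i\in dv$ and that (A) holds for $i$ is at most $\pi_{M(i)}\,dv/q$. Given the $v_i$, any other fresh pair $(i,j)$ with $i\in I$ is a claim with probability $q(v_i-d_i)^+\pi_j$, independently of the others. The workers to which a given firm has proposed have $\pi$-measure at most $\theta$. So (B) has conditional probability at most $e^{-q(1-2\theta)V}$.

The numbers $Q_j$ of fresh claims from $I$ to the workers $j\in\W$ are conditionally independent of each other and of (B). They satisfy
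\[
\E2^{Q_j}\le e^{V\pi_j},\qquad\E[2^{Q_j};Q_j\ge1]\le2V\pi_je^{V\pi_j}.
\]
Multiply these bounds, use $V^P\le P!\,\theta^{-P}e^{\theta V}$, and integrate over the $v_i$. Since $q(1-2\theta)-2\theta\ge1-5\theta$, firm $i$ contributes at most
\[
\frac1q\int_0^\infty e^{-(1-5\theta)q(v-d_i)^+}dv\le g_i:=1+8\theta+2d_i .
\]
A first firm that is not special contributes at most $2d_i$, by (D). Denoting the applicable bound by $g_i'$, we get
\begin{equation}\label{system}
\E[2^Q;\text{realized}]\le P!\prod_{\text{matched ends }j}\frac{2\pi_j}{\theta}\ \prod_{j\in\W}\pi_j\prod_{i\in I}g_i' .
\end{equation}

Let $J$ be a set of matched workers determined by the history, let $\sigma=\pi(J)$, and let $F$ be the number of inner workers of the system that lie in $J$. Put $\rho=e^{\sigma/2-10\theta}$. We multiply \eqref{system} by $\rho^N2^{-F}$ and sum over all systems, dropping disjointness.

By \eqref{pi} and $t\le\eta^{-1/2}$, the sum over one inner worker and its holder is at most
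\[
\rho\bigl((1+8\theta)(1-\sigma/2)+Ct\eta\bigr)\le\rho\,(1+9\theta-\sigma/2)\le e^{-\theta},
\]
if $C_0$ is large. For a given end there are at most $3\eta n$ special firms, so the sum of $g'_{i_1}$ over $i_1$ is at most $C\eta n$. Summing over $L$, the sequences ending at a given $j$ have total weight at most $C\eta n\pi_j/\theta$.

For an unmatched end this is at most $C\eta t/\theta\le1/4$, again if $C_0$ is large. The sequences with a matched end carry the extra factor $2\pi_j/\theta$, so their total weight is at most
\[
C\eta n\theta^{-2}\sum_j\pi_j^2\le C\eta\theta^{-2}\le1/2 .
\]
These $P$ sequences are unordered, which cancels $P!$. Therefore
\[
\E\sum_{\text{realized systems}}\rho^N2^{Q-F}\le4^{-m}\sum_{P\ge0}2^{-P}\le2\cdot4^{-\sqrt n}.
\]
Outside an event of this probability, every realized system satisfies
\begin{equation}\label{key}
(Q-F)\log2+(\sigma/2-10\theta)N<0 .
\end{equation}
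We use two sets $J$ for each of the $O(\log^2n)$ pairs $(t,\theta)$, so a union bound applies.

The choice $J=\emptyset$ gives \eqref{few}. Next let $J$ consist of the workers whose current proposal arrived after $t^-$. Lemma \ref{regular}(c) gives $\sigma\ge80\theta$, so $F\ge30\theta N$ by \eqref{key}. An inner worker in $J$ and its holder form a claim at time $t$. At time $t^-$ this pair is a fresh claim from $M(\W(t^-))$ to $\W(t^-)$. So $Q(t^-)\ge F$, which is \eqref{many}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(i)]
Let $\alpha>0$ be a small constant, and let $M$ be $\eps$-stable. Start at $t=T$, where $N(T)\ge ne^{-T}/2$. As long as $N(t)<\alpha n$, let $\theta$ be the least multiple of $\sqrt\eta$ with
\[
\theta\ge\max\bigl\{C_0\sqrt\eta,\ 3\sqrt{N(t)/n}\bigr\},
\]
and move from $t$ to $t^-$. Then $N(t^-)>2N(t)$, for otherwise \eqref{few} would apply at $t^-$ and contradict \eqref{many}. So there are at most $2T$ steps, and their values of $\theta$ sum to at most $2(C_0+1)c_0+11\sqrt\alpha$. Choose $c_0$ and $\alpha$ to make this less than $1/320$. Then all steps are legitimate and all times stay above $T/2$. We conclude that at least $\alpha n$ firms have not proposed to their $M$-partners by time $T/2$.

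It remains to find $c'>0$ such that whp at most $\alpha n/2$ firms have made at most $c'T$ proposals by that time. Fix a large constant $\Lambda$. Such a firm is free, or holds a worker with $y_j(T/2)\ge\Lambda/T$, or has a worker with $Y_{ij}<\Lambda/T$ among its top $c'T$ choices. The first two kinds number at most $(e^{-\Lambda/2}+o(1))n$, by Lemma \ref{regular}(a). The third kind whp numbers at most $2c'\Lambda n$, by independence of the rows. Choosing $\Lambda$ and then $c'$, we obtain $R_f(M)\ge\alpha c'T/2$.
\end{proof}

\subsection{The upper bound}

Let $a=A\eta^{-1/2}$, with a large absolute constant $A$ chosen below. By monotonicity in $\eps$ we may assume that $\eta$ is below a small constant depending on $A$. In particular $a\le1/\eta$. By hypothesis, $\eta^{-1/2}\le2\log n/(\log\log n)^2$. Put $\zeta=\eta^{20}$.

Stop the algorithm at time $a$, and condition on a history that satisfies Lemma \ref{regular} and in which at most $2an$ links were read. Write $y_j=y_j(a)$, and let $U_0$ be the set of unmatched workers. Then $|U_0|\le2ne^{-a}$, and at least $n/3$ matched workers have $y_j\ge1/a$. Positions of firm $i$ are now measured by their \emph{offset} from $x_i(a)$.

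To \emph{promote} a link of offset $u>0$ is to move it up its firm's list, to just after the links of offset less than $qu$. Suppose that at most one link of each firm is promoted, and that the algorithm runs to the end. By \eqref{concave}, each firm $i$ then proposes to every $j$ with $X_{ij}<qX_{i,M(i)}$. Such a worker strictly prefers its own partner to $i$. So the outcome $M$ is $\eps$-stable, even with no switching cost for the workers. We will choose promotions that make the algorithm end quickly.

Fix a set $U\subseteq U_0$ of workers still to be matched, a set $Z$ of forbidden firms that contains those free at time $a$, and an integer $h\in[a,20\log n]$. Put
\[
K=h^{200},\qquad H=h\eta^{-5}\le\log^{12}n .
\]
In the following definitions, and in Lemma \ref{plans}, void links are treated like all others.

A \emph{point} is a pair $(i,u)$ with $i\notin Z$ and $0<u\le H$. A link located at a point is \emph{open} if it leads to a worker $j\notin U$ and has mark below $y_j$. One link \emph{beats} another if it leads to the same worker and has a smaller mark. The \emph{obstacles} of $(i,u)$ are the link held by $i$ at time $a$ and the open links of $i$ with offset less than $qu$. A \emph{plan} is a set of points of distinct firms, built by two rules.

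\begin{enumerate}
\item[(P1)] Let $e_1,\dots,e_K$ be open links of distinct firms, each having its firm's held link as its only obstacle. Suppose that $e_l$ beats the obstacle of $e_{l+1}$ for all $l<K$. Then $\{e_1,\dots,e_K\}$ is a plan for $e_K$, called a \emph{fuse}.
\item[(P2)] Suppose that each obstacle of $(i,u)$ is beaten by an open link that has a plan. If these plans use pairwise disjoint sets of firms other than $i$, then their union together with $(i,u)$ is a plan for $(i,u)$.
\end{enumerate}

Plans do not depend on the unread links that lead to $U$ or come from $Z$. A plan is \emph{clean} if each of its points is a genuine link, and no firm of the plan has a link to $U$ before its point. A fuse is \emph{lit} once one of its firms has been displaced.

\begin{lemma}\label{execute}
Suppose that the links of a clean plan for a link $e$ are promoted before any of its firms is displaced. Suppose that at a later moment all fuses of the plan are lit and none of its firms is free. Then the proposal along $e$ has been made.
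\end{lemma}

\begin{proof}
Let $e'$ be a link of the plan whose firm holds no obstacle of $e'$. The other links that precede $e'$ in the new order cannot be held: they are void, or were rejected by time $a$, or have mark above $y_j$. Since the firm is not free, it has proposed along $e'$, and no link beaten by $e'$ is held. Apply this along each fuse, starting from a displaced firm, and then inductively along (P2).
\end{proof}

The next lemma is the heart of the proof. It says that small plans are abundant, whichever few firms have been used up.

\begin{lemma}\label{plans}
There is an absolute constant $B$, independent of $A$, such that whp the following holds for all $U$, $Z$ and $h$ as above with $|Z|\le\zeta n$. The points that have a plan of size at most
\[
W:=K(2h/a)^{B/\sqrt\eta}
\]
form a set of total length at least $nh$.
\end{lemma}

\begin{proof}
Whp no worker has more than $\Delta=\log^{13}n$ links with offsets in $(0,\log^{12}n]$. There are at most $\exp(\eta^{19}n)$ triples $(U,Z,h)$. So it suffices to fix a triple, and to show that the degree bound holds while the conclusion fails with probability at most $\exp(-c\eta^{10}n)$. Call an event \emph{overwhelming} if its complement has such a probability. Since $\eta\ge\log^{-2}n$, an intersection of $n^{O(1)}$ overwhelming events is overwhelming.

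\smallskip
\emph{Step 1: many fuses.} We use depth-first search, as in the construction of long paths in random graphs \cite{AKS,KS}. The open links of a firm arrive at rate at least $1/(3a)$. They lead to independent workers, chosen with probabilities proportional to $y_j$. By \eqref{moments}, a set $J$ of workers has probability at most $6\sqrt{|J|/n}$.

To \emph{examine} a firm, look at its first open link. If its offset $u$ is at most $qH$, put it on a stack, together with the second open link if that has offset at most $u/q$. The workers of these links are not yet revealed. No link is obtained with probability at most $e^{-qH/(3a)}\le\eta^2$, and two are obtained with probability at least $\eta-\eta^2$.

Perform $\eta^3n$ steps of the following kind. If the stack is empty, examine a new firm outside $Z$. Otherwise remove the top link and reveal its worker; if this worker is held by an unexamined firm outside $Z$, examine that firm. This last condition fails with probability $O(\eta^{3/2})$. So the stack gains at least $3\eta/4$ per step in conditional expectation. By Azuma's inequality, it ends with at least $\eta^4n/2$ links with overwhelming probability.

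The firms owning these links lie on a single chain, in which each firm was reached through a link of its predecessor. Each of them owns at most two links of the stack. Hence all but $2K$ of the links end fuses, and each firm is in at most $2K$ of these fuses. Now reveal the workers of $20\eta^5n$ such links. With overwhelming probability we find $10\eta^5n$ distinct unexamined firms outside $Z$, each having its held link beaten by the end of a different fuse. Call them \emph{starters}.

\smallskip
\emph{Step 2: a rehearsal.} We run an imaginary version of the algorithm, in which a firm facing two nearly tied workers takes both. The \emph{players} are the unexamined firms outside $Z$. Initially the starters hold no worker and form a \emph{queue}, and the other players hold their partners.

Restart the clock at $t=0$, and write $s=a+t$. One player at a time reads its links to the workers outside $U$, at speed $n$, resuming where it last stopped. As before, these workers receive independent Poisson streams of rate $1$. Let $z_j(t)$ be the minimum of $y_j$ and the marks received by $j$ so far. A link that lowers $z_j$ is a \emph{record}.

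Each player $i$ carries a set $S_i$ of firms and a \emph{weight} $w_i\ge|S_i|$. Initially $S_i$ consists of $i$ and, for a starter, the firms of its fuse, and $w_i=|S_i|$. Each record $e$ will also get a set $S_e$ and a weight $w_e$. When $i$ \emph{adopts} $e$, the set $S_e$ is added to $S_i$ if the two are disjoint. Otherwise $i$ is \emph{dismissed}, and ceases to be a player. A player is also dismissed on reaching offset $H$.

With a small constant $c_2$ and a large constant $C_2$, define
\[
\nu(t)=\eta^5+c_2\frac{\eta t}{s},\qquad
\kappa(t)=\frac{C_2}{s}\Bigl(\frac{\eta}{\nu}+\frac1{\sqrt\nu}\Bigr),\qquad
b(t)=\frac{100K}{\eta^5}\exp\int_0^t\kappa .
\]
A player is \emph{light} if $w_i\le b(t)/2$. Each \emph{turn} is given to the light player that has been in the queue longest. With $s$ evaluated at the start of the turn, the player reads until its first record, but for at most $2s$ units of offset. If the record comes after at least $s$ units, the player reads on for a \emph{window} of $\eta s$ units, or until a second record. The turn ends at once if the player is dismissed or its weight exceeds $b(t)$. A player that remains without a record keeps its place in the queue. During a turn of player $i$ the following rules apply.

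\begin{enumerate}
\item If $i$ reads an open link that is not a record, it adopts the earliest record $e$ that beats this link, and $w_i$ grows by $2w_e$.
\item The first record $e$ of the turn gets $S_e=S_i$ and $w_e=w_i$. A second record gets the same set and weight as the first. With each record $i$ takes hold of the worker, and so is out of the queue. The player that held this worker, if any, loses it and adopts the record. Its weight grows by $w_e$ for a first record, and by $2w_e$ for a second.
\item A player that loses its last worker joins the queue. If it held this worker through a record $e$, its weight grows by a further $w_e$.
\end{enumerate}

The rehearsal ends at time $h$. It \emph{fails}, and stops, if a turn is to begin with fewer than $\eta^5n/2$ light players in the queue. We also halt it if some worker receives more than $\Delta$ links.

Every point read at time $t$ has a plan of size at most $b(t)$, and every record $e$ has a plan using only firms of $S_e$. Indeed, up to its first record in the turn, the player has adopted a record beating each of its obstacles, so (P2) applies by induction. If the first record has offset $u$, then the points of the window have offset at most $(1+\eta)u\le u/q$, so they have no new obstacles.

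Further, $\int_0^a\kappa=O(\eta^{-1/2})$, and $\kappa=O(\eta^{-1/2}/s)$ for $t\ge a$. So $b(h)\le W$ for a suitable $B$. A rehearsal that reaches time $h$ reads total length $nh$. It remains to show that, with overwhelming probability, the rehearsal does not fail.

\smallskip
\emph{Step 3: the streams.} The function $\kappa$ decreases, and $\eta^{-1/2}\le\kappa s\le C\eta^{-4}$. So $(b/s^p)'\ge\frac12\kappa b/s^p$ for $p=1,2$, whence
\begin{equation}\label{calculus}
\int_0^t\frac b{s^p}\le\frac{2b}{\kappa s^p},\qquad\frac{b(0)}a+\int_0^t\frac{b'}s\le\frac{2b}s ,
\end{equation}
with the right-hand sides evaluated at $t$. Each of $s,\nu,\kappa,b$ changes by a factor $1+o(1)$ in time $n^{-1/2}$. So estimates for monotone quantities need only be proved at multiples of $1/n$.

Suppose that $j$ has had a record by time $t$. For $Y<y_j$, let $\tau_j(Y)$ be the time of its earliest record with mark below $Y$, or of its latest record if it has had none below $Y$. Put
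\[
\Psi_j(t)=\int_0^{y_j}b(\tau_j(Y))\,dY,\qquad\Psi(t)=\sum_j\Psi_j(t),
\]
with $\Psi_j(t)=0$ for the other workers. We claim that, with overwhelming probability, for all $t\le h$,
\begin{equation}\label{streams}
\sum_{j\notin U}z_j(t)\le\frac{C_1n}s,\qquad
\#\Bigl\{j\notin U:z_j(t)\ge\frac1s\Bigr\}\ge\frac n{10},\qquad
\Psi(t)\le\frac{C_1nb}{\kappa s^2}.
\end{equation}
Here $C_1$ does not depend on $c_2$ or $C_2$.

The variables $z_j(t)$ are independent, and each is the minimum of $y_j$ and an exponential variable of rate $t$. Each worker with $y_j\ge1/a$ is counted in the middle expression with probability at least $1/e$. This gives the second bound, with room to spare. By \eqref{moments},
\[
\sum_j\E z_j(t)\le Cn/s,\qquad\sum_j\E z_j(t)^2\le Cn/s^2 .
\]
Records arrive at $j$ at rate $z_j$, and a record at time $u$ accounts for a set of $Y$'s of length at most $z_j(u-)$. So, by \eqref{calculus},
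\[
\E\Psi(t)\le\int_0^tb(u)\sum_j\E z_j(u)^2\,du\le\frac{Cnb}{\kappa s^2}.
\]
Also, $\tau_j(Y)>u$ implies $Y\le z_j(u)$, so
\[
\Psi_j(t)\le b(0)y_j+\int_0^tb'(u)z_j(u)\,du .
\]
Now $(a+u)z_j(u)\le a+uz_j(u)$ has subexponential norm $O(a)=O(1/\eta)$. By \eqref{calculus}, so does $s\Psi_j(t)/b(t)$. Bernstein's inequality, with deviations $n$ and $n/(\kappa s)\ge c\eta^4n$, gives the first and third bounds. From now on we also halt the rehearsal when \eqref{streams} is first violated.

\smallskip
\emph{Step 4: few dismissals.} At most $nh/H=\eta^5n$ players reach offset $H$. To bound the other dismissals, we show that no firm lies in many sets.

Call a turn with a record a \emph{move}, and give it the set and weight of its records. Draw an arc from each move to the next move of the same player, and to the next move of each player that adopts one of its records. Out-degrees are at most $2\Delta+1$. Call the arc to the player displaced by the first record \emph{main}. Weights do not decrease along main arcs, and at least double along all other arcs. So a directed path has at most $\log_2W$ arcs that are not main.

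When a displaced player is given a turn, at least $\eta^5n/2-1$ others have joined the queue after it, each through a different record. There are at most $n\Delta$ records in all. So a path has at most $3\Delta\eta^{-5}$ main arcs. Each move has at most one main arc, so it has at most
\[
\bigl((3\Delta\eta^{-5}+1)(2\Delta+2)\bigr)^{1+\log_2W}=n^{o(1)}
\]
descendants. Here we used the lower bound on $\eps\la$, which gives
\[
\log W=O\bigl(\log\log n+\eta^{-1/2}\log(40\sqrt\eta\log n)\bigr)=o(\log n/\log\log n).
\]

Initially a firm lies in the sets of at most $2K$ players. Hence it lies in the sets of only $n^{o(1)}$ records and players at any time. A link read by $i$ can cause a dismissal only if its worker has an earlier record, or a holder, whose set meets $S_i$. Since $|S_i|\le W$, there are $n^{o(1)}$ such workers. The number of these dismissals is thus dominated by a Poisson variable of mean $n^{o(1)}$. With overwhelming probability there are at most $2\eta^5n$ dismissals in all.

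\smallskip
\emph{Step 5: the queue is long.} Let $D(t)$ be the number of players holding two workers. Let $G(t)$ be the number of workers that have had a record and were not held by a player at time $0$. Comparing the number of players with the number of workers they hold, we see that the queue has length at least
\begin{equation}\label{balance}
10\eta^5n+D(t)-G(t)-\#\{\text{dismissals}\}.
\end{equation}
At most $3\eta^3n$ workers can contribute to $G(t)$. They do so independently, each with probability at most $\min\{1,ty_j\}$. By \eqref{moments} and Hoeffding's inequality, with overwhelming probability
\[
G(t)\le\eta^5n+C\eta^{3/2}nt/s .
\]

Call a turn \emph{fruitful} if it produces two records with marks at most $1/s$, or is cut short by a dismissal or a halt. We claim that each turn is fruitful with conditional probability at least $c_1\eta$, where $c_1$ depends only on $C_1$.

To see this, freeze the values $z_j$ at the start of the turn, and look at the player's next $3s$ units of offset. Consider the event that exactly two links there have mark below $z_j$, that they lead to distinct workers and have marks at most $1/s$, and that the first lies between $s$ and $2s$ units in, with the second at most $\eta s$ later. By \eqref{streams}, this event has probability at least $c\,e^{-3C_1}\eta$. The remaining links are independent of it. By rule (1) they add expected weight at most $6s\Psi/n\le6C_1b/(\kappa s)\le b/4$. So with probability at least $1/2$ they do not interrupt the turn. This proves the claim.

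Fix $t$ with $t/s\ge\eta^4$, and suppose that the rehearsal reaches time $t$. At least $nt/(30s)$ turns take place in $[7t/8,t]$. With overwhelming probability, at least $N_1=c_1\eta nt/(60s)$ of them are fruitful. Consider the first $N_1$ of these. Each pair of records they produce is broken, by a new record at one of its workers, at rate at most $16/(7s)$. So the number of pairs broken by time $t+1/n$ is dominated by a Poisson variable of mean $0.3N_1$. With overwhelming probability it is at most $N_1/2$. Each dismissal spoils at most one more of the $N_1$ turns. Hence, with overwhelming probability, throughout the rehearsal
\[
D(t)\ge c\,\eta nt/s-3\eta^5n .
\]
Together with \eqref{balance}, this shows that the queue always has at least $\nu(t)n$ players, if $c_2$ is small.

\smallskip
\emph{Step 6: half of the queue is light.} Let $\Pi(t)$ be the total weight of the players, less $w_e$ for each player that holds a worker through a record $e$. (We subtract only once for a player holding two.) All contributions are nonnegative, so $\Pi(t)$ bounds the total weight of the queue. Also $\Pi(0)\le2Kn\le\nu nb/50$.

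The weight that a first record passes to the displaced player is cancelled by the subtraction. So $\Pi$ increases in only three ways:
\begin{itemize}
\item by $2w_e$, when $e$ is adopted under rule (1);
\item by $2w_e$, when the record $e$ is lost under rule (3);
\item by $2w_e$, when $e$ is a second record.
\end{itemize}
A record made at time $u$ has weight at most $b(u)$. So the first two kinds of increase have total intensity at most $2\Psi$.

Second records arrive at rate at most $C_1n/s$, and only during windows. Each window is preceded, in its own turn, by a stretch at least $1/\eta$ times as long. By \eqref{calculus} and \eqref{streams}, the compensator of all increases up to time $t$ is at most
\[
Cn\int_0^t\Bigl(\frac b{\kappa s^2}+\frac{\eta b}s\Bigr)
\le Cnb\Bigl(\frac1{(\kappa s)^2}+\frac\eta{\kappa s}\Bigr)
\le\frac{C\nu nb}{C_2}\le\frac{\nu nb}{20},
\]
if $C_2$ is large.

Each jump is at most $4b(t)$, and $e^x-1\le2x$ on $[0,1]$. By the exponential supermartingale inequality, the increases exceed twice their compensator by more than $\nu nb/20$ with probability at most $e^{-\nu n/80}$. So, with overwhelming probability, $\Pi(t)\le\nu nb/4$ throughout the rehearsal. Then at most $\nu n/2$ players in the queue are not light. By Step 5, at least $\nu n/2\ge\eta^5n/2$ are light, and the rehearsal does not fail.
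\end{proof}

We return to the real algorithm, and use plans to halve the number of unmatched workers repeatedly.

\begin{lemma}\label{stages}
Let $A=1000B$. Whp there are promotions, at most one per firm, with which the algorithm ends after at most $\zeta n/2$ distinct firms have been active since time $a$.
\end{lemma}

\begin{proof}
Call a firm \emph{eligible} if it read at most $8a/\zeta$ links by time $a$. At most $\zeta n/4$ firms are not eligible. Declare each eligible firm \emph{reserved} with probability $\zeta/20$, independently of everything else. We never look at the unread links of a reserved firm before it becomes active. These links will light the fuses.

We work in stages $r=1,\dots,3\log n$. Stage $r$ uses $h=h_r=\lceil a\rceil+5r\le16\log n$, and the corresponding $K_r,H_r,W_r$. By the choice of $A$,
\[
W_r\le K_re^{2Bh_r/A}=K_re^{h_r/500},\qquad W_rH_r\le e^{h_r/200}.
\]
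Let $U$ be the set of workers unmatched at the start of stage $r$, and let $m_r=|U|$. We abort unless
\begin{equation}\label{schedule}
m_r\le ne^{-h_r/20}.
\end{equation}
Thus $m_rW_rH_r\le N_r:=ne^{-h_r/25}$.

At any moment the forbidden set $Z$ consists of the following firms:
\begin{itemize}
\item those that were free at time $a$, or have been active since, or are reserved;
\item those that held, at time $a$, a worker with $y_j<\zeta/(20a)$;
\item those used in plans selected earlier;
\item those with two links, at positions below $\log^{13}n$, to the same worker outside $U$.
\end{itemize}
We also abort if $|Z|>\zeta n$, or if the conclusion of Lemma \ref{plans} fails for the current triple. Both conditions can be checked without looking at links to $U$ or from reserved firms.

\smallskip
\emph{Selecting plans.} Treat the workers $j\in U$ one at a time. The points with a plan of size at most $W_r$ have total length at least $nh_r\ge5nr$. Choose a part of length $5n$ that was not searched for links to $j$ in earlier stages. Search it in a fixed order, stopping at the first link to $j$. A link is found with probability $1-e^{-5}$.

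If a link is found, select a plan for it of size at most $W_r$. Reveal all links of offset at most $H_r$ from the firms of this plan to $U$, and add these firms to $Z$. If no further link to $U$ appears, the plan is clean, and we promote its links.

All that is ever known about the links to $U$ from firms outside $Z$ is their absence from certain regions. So, given the past, $j$ fails to get a promoted plan with probability at most
\[
e^{-5}+m_rW_rH_r/n\le2^{-7}.
\]

\smallskip
\emph{Lighting the fuses.} Now resume the algorithm. The stage ends when $\zeta^3n/r^2$ reserved firms have read their first link of positive offset during the stage, and one more reserved firm has just become active for the first time. It also ends if the algorithm does. In either case, no firm of a plan selected in this stage is free.

Each of these first links has a uniform worker and a uniform mark, independently of the past. It can be void for at most $8a/\zeta\le K_r/2$ workers. So, given $k$ disjoint unlit fuses, it lights one of them with probability at least $kK_r\zeta/(40an)$. Hence, for any $k$ of the plans, the probability that each still has an unlit fuse at the end of the stage, with the algorithm not finished, is at most
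\[
\Bigl(W_r\exp\bigl(-K_r\zeta^4/(40ar^2)\bigr)\Bigr)^k\le2^{-7k}.
\]
Here we used $\zeta\ge a^{-40}$ and $K_r=h_r^{200}$.

By Lemma \ref{execute}, the probability that the stage is completed and $k$ given workers of $U$ remain unmatched is at most $(2^{-7}+2^{-7})^k$. Summing over the sets of size $\lceil m_r/2\rceil$,
\begin{equation}\label{halve}
\Prob(\text{stage $r$ is completed and }m_{r+1}>m_r/2\mid\text{past})\le4^{-m_r}.
\end{equation}
So whp, unless we abort, $m_r$ is halved at every stage until it falls below $\log n$. It then reaches $0$ within $\log n$ further stages, since each of these halves it with probability at least $3/4$. In particular $m_r\le\max\{2^{2-r}ne^{-a},\log n\}$, which implies \eqref{schedule}.

\smallskip
\emph{Few firms become active.} Condition on all the links, but not on the reserved set. Whp, for every $r$, at most $2nH_r$ links have offset in $(0,H_r]$. Stage $r$ promotes at most $N_r$ of them. So the number of possible sets of promoted links is at most
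\[
\exp\sum_rN_r\log\frac{2enH_r}{N_r}\le\exp(ne^{-a/30}).
\]
Links are promoted before their firms become active. So the run up to any moment is the same as if the promotions made so far had all been made at time $a$.

For a fixed set of promotions, the run does not depend on the reserved set. Consider the first $\zeta n/4$ eligible firms to become active, if there are that many. By the Chernoff bound, at least $\zeta^2n/160$ of them are reserved, except with probability $\exp(-\zeta^2n/640)$. Since $e^{-a/30}$ is much smaller than $\zeta^2$, whp this holds for all possible sets of promotions.

But our stages activate at most $2\zeta^3n$ reserved firms in all. So whp at most $\zeta n/2$ firms are ever active.

Finally, whp at most $\zeta n/10$ firms are reserved. At most $\zeta n/10$ held a worker with $y_j<\zeta/(20a)$, by Lemma \ref{regular}(a). The initially free firms and the firms in selected plans number at most $2ne^{-a}+\sum_rN_r\le\zeta n/10$. By Markov's inequality, whp at most $\log^{27}n$ firms have a repeated worker below position $\log^{13}n$. So whp $|Z|\le\zeta n$ throughout. By Lemma \ref{plans} and \eqref{halve}, whp we never abort and the algorithm ends.
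\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(ii)]
The matching $M$ given by Lemma \ref{stages} is $\eps$-stable, even with no switching cost for the workers. At least $n/3-\zeta n\ge n/4$ workers with $y_j\ge1/a$ keep the partners they had at time $a$. So $\Sigma_w\ge n/(4a)$. By Lemma \ref{sums}(b), $\Sigma_f\le Ca$. By Lemma \ref{sums}(a), $R_f(M)\le C(1+\Sigma_f)=O(\eta^{-1/2})$.
\end{proof}

\subsection{The law of hyperbola}

\begin{proof}[Proof of Theorem \ref{thm2}]
By Theorem \ref{thm1}(i) and the symmetry between the two sides, whp both $R_f$ and $R_w$ are at least $c\min\{(\eps\la)^{-1/2},\log n\}$ in every $\eps$-stable matching. This is large when $\eps\la$ is small. By Lemma \ref{sums}(a), both $R_f/\Sigma_f$ and $R_w/\Sigma_w$ equal
\[
1+O\bigl((\eps\la)^{1/6}+(\log n)^{-1/3}\bigr).
\]
Lemma \ref{sums}(b) now gives the first assertion. It follows that the maximum of $R_f$ has the order of $n/\min R_w$. The second assertion is then Theorem \ref{thm1} applied to the workers.
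\end{proof}

\begin{thebibliography}{99}

\bibitem{AKS} M. Ajtai, J. Koml\'os and E. Szemer\'edi, \emph{The longest path in a random graph}, Combinatorica {\bf 1} (1981), 1--12.

\bibitem{ADN} E. Anshelevich, S. Das and Y. Naamad, \emph{Anarchy, stability, and utopia: creating better matchings}, Auton. Agents Multi-Agent Syst. {\bf 26} (2013), 120--140.

\bibitem{ABZ} I. Ashlagi, M. Braverman and G. Zhao, \emph{Welfare distribution in two-sided random matching markets}, arXiv:2302.08599.

\bibitem{AKL} I. Ashlagi, Y. Kanoria and J. D. Leshno, \emph{Unbalanced random matching markets: the stark effect of competition}, J. Political Econom. {\bf 125} (2017), 69--98.

\bibitem{AC} A. Auffinger and D. Cable, \emph{Pemantle's min-plus binary tree}, arXiv:1709.07849.

\bibitem{CT} Y.-K. Che and O. Tercieux, \emph{Efficiency and stability in large matching markets}, J. Political Econom. {\bf 127} (2019), 2301--2342.

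\bibitem{CDDS} X. Chen, B. Derrida, T. Duquesne and Z. Shi, \emph{The distance on the slightly supercritical random series-parallel graph}, preprint.

\bibitem{EE} A. Erdil and H. Ergin, \emph{What's the matter with tie-breaking? Improving efficiency in school choice}, Amer. Econom. Rev. {\bf 98} (2008), 669--689.

\bibitem{FKS} I. Fernandez Abad, S. Klumper and G. Sch\"afer, \emph{Beyond stability: improved efficiency guarantees for $\alpha$-stable matchings}, arXiv:2607.17949.

\bibitem{GS} D. Gale and L. S. Shapley, \emph{College admissions and the stability of marriage}, Amer. Math. Monthly {\bf 69} (1962), 9--15.

\bibitem{Knu} D. E. Knuth, \emph{Mariages stables et leurs relations avec d'autres probl\`emes combinatoires}, Les Presses de l'Universit\'e de Montr\'eal, 1976.

\bibitem{KS} M. Krivelevich and B. Sudakov, \emph{The phase transition in random graphs: a simple proof}, Random Structures Algorithms {\bf 43} (2013), 131--138.

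\bibitem{MW} D. G. McVitie and L. B. Wilson, \emph{The stable marriage problem}, Comm. ACM {\bf 14} (1971), 486--490.

\bibitem{Par} R. Parviainen, \emph{Random assignment with integer costs}, Combin. Probab. Comput. {\bf 13} (2004), 103--113.

\bibitem{Pit1} B. Pittel, \emph{The average number of stable matchings}, SIAM J. Discrete Math. {\bf 2} (1989), 530--549.

\bibitem{Pit2} B. Pittel, \emph{On likely solutions of a stable marriage problem}, Ann. Appl. Probab. {\bf 2} (1992), 358--401.

\bibitem{PR} B. Pittel and K. Rudov, \emph{Stable matchings with switching costs}, arXiv:2507.14362.

\bibitem{Wil} L. B. Wilson, \emph{An analysis of the stable marriage assignment algorithm}, BIT {\bf 12} (1972), 569--575.

\end{thebibliography}

\end{document}
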